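# The Cost of Decentralized Stabilization in a Large Gaussian Linear Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan (1990) showed that the players of almost any stationary linear game can learn its equilibrium by searching for one adjustment coefficient each. This paper bounds what any choice of those coefficients can achieve. There are $N$ players, whose reaction slopes are independent normal variables with mean zero and variance $g^2/N$, for fixed $g$. The following statements hold with probability tending to one. If $g<1$, equal coefficients halve the expected error in bounded time. If $g>1$, every vector of constant coefficients that amplifies errors by at most a power of $N$ contains two entries whose ratio, in absolute value, is at least $\exp(N^{1-o(1)})$. This holds even for coefficients chosen with full knowledge of the game, and the exponent is sharp. If the coefficients are fixed from the first period and amplification is limited to a sufficiently large power of $N$, the least time needed to halve the expected error is $\exp\exp(N^{1+o(1)})$.

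## 1. Introduction

A learning process can justify the rational expectations hypothesis only in environments where it is stable. Jordan (1990) removed this restriction for a class of linear games. In his decentralized process, each player corrects past mistakes at a personal speed, and the speeds are redrawn whenever a convergence test fails. Stabilizing speeds exist in almost every game by the theorem of Fisher and Fuller (1958), so the search eventually succeeds. Jordan leaves open the losses along the path and the time needed to approach equilibrium.

One might expect a better search to make both small. Whether it can depends on the stabilizing coefficients themselves, which may have two defects.

*Spread:* Some players may have to adjust far more slowly than others, as they do in the Fisher–Fuller construction.

*Overshoot:* A stable process may magnify an error enormously before removing it.

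This paper shows that, in a large Gaussian game, one of these defects becomes unavoidable as soon as the interaction strength $g$ exceeds one. Every vector of coefficients then has spread or overshoot at least $\exp(cN^{1/32})$. If the overshoot is polynomial, the logarithm of the spread is at least $N$ divided by a power of $\log N$. The Fisher–Fuller construction attains order $N\log N$, so it is optimal on this scale up to logarithmic factors.

The value $g=1$ is May's (1972) stability threshold for equal speeds. The closest earlier work concerns unequal speeds chosen independently of the interactions. Ahmadian, Fumarola and Miller (2015) compute spectra for such models. Stone (2018) and Gibbs et al. (2018) find that such speeds have little effect on stability. That conclusion fails for speeds chosen after the game is known, as the Fisher–Fuller theorem shows (see also Ballantine (1970)). With complex coefficients one can even assign the whole spectrum (Friedland (1975)). I know of no earlier lower bound for random games that covers all speeds simultaneously.

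The proof borrows Girko's (1984) use of singular values to study determinants, an integral identity of the kind introduced by Bode (1945), and concentration on the orthogonal group. It also uses a determinant average whose unitary analogue is studied by Fyodorov and Khoruzhenko (2007). The main new step is to apply these tools separately to each group of players with similar speeds.

Section 2 describes the model. Section 3 gives the lower bound. Section 4 gives the matching construction and the consequences for convergence time. Section 5 lists open problems. Proofs are in the appendix.

## 2. Equilibrium and Adjustment

Player $i$'s best response is $a^i+\sum_j b^i_jE^is^j+\varepsilon^i$, where $E^is^j$ is the expectation of player $j$'s strategy, $b^i_i=0$, and the shock $\varepsilon^i$ has mean zero. Put $B=(b^i_j)$ and $M=I-B$. The equilibrium mean strategies are $\sigma^*=M^{-1}a$.

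We assume that the slopes $b^i_j$, $i\ne j$, are independent $\mathcal N(0,g^2/N)$ variables, drawn once before play begins. The number $g>0$ is fixed. "With high probability" refers to this draw and means with probability tending to one as $N\to\infty$. Positive constants $c,C$ depend only on $g$, and $\|\cdot\|$ is the Euclidean operator norm.

In Jordan's Decentralized Strategy Adjustment, player $i$ plays $s^i_t=\sigma^i_t+\varepsilon^i_t$ and sets

$$\sigma^i_{t+1}=\bar\sigma^i_t+\alpha^i(a^i+b^i\bar s_t-\bar\sigma^i_t),\tag{2.1}$$

where bars denote time averages. While $A=\operatorname{diag}(\alpha^1,\dots,\alpha^N)$ is held fixed,

$$\bar\sigma_{t+1}-\sigma^*=\Big(I-\frac{AM}{t+1}\Big)(\bar\sigma_t-\sigma^*)+\frac{AB\bar\varepsilon_t}{t+1}.\tag{2.2}$$

An error at date $u$ is therefore carried to date $t$ by

$$\Pi_{t,u}=\prod_{n=u+1}^t(I-AM/n).$$

This matrix tends to $e^{-sAM}$ as $u\to\infty$ with $t/u\to e^s$. For nonsingular $A$, define the *spread* and the *overshoot* by

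$$\kappa(A)=\frac{\max_i|\alpha^i|}{\min_i|\alpha^i|},\qquad \Gamma(A)=\sup_{s\ge0}\|e^{-sAM}\|.\tag{2.3}$$

However late the coefficients are permanently adopted, the supremum of $\|\Pi_{t,u}\|$ over subsequent dates is at least $\Gamma(A)$.

## 3. A Lower Bound for Decentralized Adjustment

We first describe how a group $T$ of players behaves when a faster group $S$ has already adjusted. Let $H$ be an integer with

$$10\log N\le H\le N^{1/30}.\tag{3.1}$$

Let $S$ and $T$ be disjoint, and put $w=|T|$. Obtain $\tilde M$ from the block $M_{SS}$ by raising every singular value below $e^{-H}$ to $e^{-H}$. For a complex diagonal matrix $X$ indexed by $T$, put

$$Y(X)=I-X(B_{TT}+B_{TS}\tilde M^{-1}B_{ST}).$$

Call $(S,T)$ *regular* if there are positive numbers $\beta_0=1,\beta_1,\dots,\beta_w$, with $\beta_{t+1}\le e^{3H}\beta_t$, such that the function

$$\Psi(X)=\log\sum_{Q\subseteq T}\beta_{|Q|}\prod_{i\in Q}|X_i|^2\tag{3.2}$$

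satisfies

$$\big|\log|\det Y(X)|^2-\Psi(X)\big|\le C_0H^{-4}w\tag{3.3}$$

whenever $e^{-6H}\le|X_i|\le2$ for all $i$ and $\|Y(X)^{-1}\|\le e^H$. Here $C_0$ is a sufficiently large constant.

**Lemma 3.1:** The following hold with high probability.

(a) For every $H$ satisfying (3.1) and every ordered partition $T_1,\dots,T_n$ of the players, at most $H^{-4}N$ players belong to blocks $T_l$ such that $|T_l|\ge H^{26}$ and $(T_1\cup\dots\cup T_{l-1},T_l)$ is not regular.

(b) If $g>1$, then $\log|\det M|\ge cN$.

**Theorem 3.2:** Suppose that $g>1$. With high probability, every nonsingular real diagonal matrix $A$ satisfies

$$\big(1+\log\kappa(A)\big)\,\big(\log(N\Gamma(A))\big)^{31}\ \ge\ N.\tag{3.4}$$

The coefficients may have either sign and may depend on all of $B$. The theorem therefore covers whichever coefficients Jordan's search, or any replacement for it, finally selects.

The role of the lemma can be described informally. At a complex frequency $z$, much faster players have already adjusted and much slower players have not moved. Limited overshoot makes this approximation accurate. The characteristic polynomial of $AM$ is then described near $z$ by (3.2).

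The terms of (3.2) define a random set $Q$ of players, which can be thought of as those whose own correction is outweighed by feedback from others. Stability forces players to lie mostly outside $Q$ at frequencies near their own speeds. Since the weights $\beta$ treat players symmetrically, $\Psi$ can then fall only slightly as the frequency rises. But the total fall, summed over all groups, is approximately $\log|\det M|^2$, which is of order $N$ when $g>1$.

## 4. A Matching Construction and the Time to Converge

For coefficients held fixed from the first period, define

$$\Gamma_1(A)=\sup_{1\le u\le t}\|\Pi_{t,u}\|,\qquad \tau(A)=\inf\{t:\|\Pi_{t,1}\|\le1/2\}.$$

Thus $\Gamma\le\Gamma_1$. By (2.2), $\tau(A)$ is the first date at which $\|E\bar\sigma_t-\sigma^*\|$ is at most half its initial value for every starting point.

**Theorem 4.1:** For any $g>0$, with high probability there is a real diagonal $A$ such that all eigenvalues of $AM$ have positive real part and

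$$\Gamma_1(A)\le N^{31},\qquad \log\kappa(A)\le101N\log N,\qquad \log\log\tau(A)\le101N\log N.$$

Together with Theorem 3.2, this shows that for $g>1$ the least spread of a stabilizer with overshoot at most $N^{31}$ is $\exp(N^{1+o(1)})$.

**Theorem 4.2:**

(a) If $g<1$, then with high probability $\Gamma_1(I)\le C$ and $\tau(I)\le C$.

(b) Let $g>1$, and let $\gamma_N\ge N^{31}$ satisfy $\log\gamma_N=N^{o(1)}$. Let $\tau^*$ be the least value of $\tau(A)$ over real diagonal $A$ with $\Gamma_1(A)\le\gamma_N$. With high probability,

$$\frac{N}{2(\log(N\gamma_N))^{31}}\le\log\log\tau^*\le101N\log N.$$

One of the two exponentials in $\tau^*$ comes from the spread, and the other from the step size $1/t$ in (2.2). Jordan's centralized forecaster may use a full matrix $A$, and the choice $A=M^{-1}$ gives $\Pi_{t,u}=(u/t)I$ in every nonsingular game. Good coefficients always exist for the forecaster, whose only difficulty is to find them.

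## 5. Open Problems

*The Exact Tradeoff:* The power 31 in (3.4) has not been optimized, and the bound is informative only for very large $N$. A power of $\log N$ separates the bounds on $\log\kappa$. The theorem also leaves open whether a stabilizer can have small spread and very large overshoot.

*Other Environments:* The proof uses rotation invariance, so it does not cover non-Gaussian slopes. The critical case $g=1$ is not settled.

*Other Processes:* The results concern (2.1) with constant coefficients. They do not restrict players who vary their coefficients forever or use their strategies to communicate.

## Appendix

Throughout, $N$ is sufficiently large. Let $D$ be diagonal with independent $\mathcal N(0,g^2/N)$ entries, independent of $B$. Then $G=B+D$ has i.i.d. entries. Let $M_k$ be the leading $k\times k$ block of $M$. With high probability,

$$\|B\|\le3g,\qquad\|D\|\le N^{-1/3},\qquad\|M_k^{-1}\|\le N^4\quad(1\le k\le N).\tag{A.1}$$

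The first two bounds are standard. For the third, let $v$ be a unit vector orthogonal to all rows of $M_k$ except row $i$, chosen as a function of those rows. Its inner product with row $i$ is conditionally normal, with mean $v_i$ and variance $g^2(1-v_i^2)/N$. Considering $v_i^2\le1/2$ and $v_i^2>1/2$ separately shows that it lies in $[-N^{-3},N^{-3}]$ with probability at most $CN^{-5/2}$. Take a union bound over $i,k$. The squared Frobenius norm of $M_k^{-1}$ is the sum of the inverse squared distances from each row to the span of the others, so it is at most $N^7$.

### Proof of Lemma 3.1

Fix $H,S,T$ with $w\ge H^{26}$, and condition on $G_{SS}$. Put $\eta=H^{-5}$ and

$$\Xi=-G_{TT}-B_{TS}\tilde M^{-1}B_{ST}.$$

The law of $\Xi$ is invariant under right multiplication by orthogonal matrices. Given also $B_{ST}$, its rows are independent centered normal vectors with covariance

$$\Sigma=(g^2/N)\big(I+(\tilde M^{-1}B_{ST})^\top\tilde M^{-1}B_{ST}\big).$$

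Write $e_t$ for the $t$-th elementary symmetric function of the eigenvalues of a matrix. Define

$$b_t=t!\,e_t(\Sigma),\qquad\beta_t=b_t\Big/\binom wt,\qquad d_Q=\det(\Xi\Xi^\top)_{QQ}.$$

Since $(t+1)e_{t+1}\le e_1e_t$, on (A.1) we have $\beta_{t+1}/\beta_t\le w\operatorname{tr}\Sigma\le e^{3H}$. We compare both quantities in (3.3) with

$$\Psi_0(X)=\log\sum_{Q\subseteq T}\binom w{|Q|}^{-1}d_Q\prod_{i\in Q}|X_i|^2.$$

*Step 1: The determinant is close to $\Psi_0$.* Put $K_\eta(Y)=\log\det(YY^*+\eta^2I)$. The derivative of $\log(x^2+\eta^2)$ is at most $1/\eta$. Hence $K_\eta$ is $(1/\eta)$-Lipschitz in trace norm and $(\sqrt w/\eta)$-Lipschitz in Frobenius norm.

We may replace $\Xi$ by $\Xi V^\top$, with $V$ an independent Haar orthogonal matrix. This changes neither its law nor $\Psi_0$. With $F=X\Xi$, the matrix $I+FV^\top$ has the singular values of $V+F$.

Distinct minors of $V$ are orthogonal in $L^2$, as one sees by changing signs of rows and columns. A minor of order $n$ has second moment $1/\binom wn$. Expand $\exp K_\eta(V+F)$ into squared minors of $V+F$ of order $w-j$, and expand each minor into minors of $F$ and $V$. This gives

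$$\begin{aligned}E_V\,e^{K_\eta(V+F)}&=\sum_te_t(FF^*)\sum_{j=0}^{w-t}\eta^{2j}\frac{\binom{w-t}j^2}{\binom w{t+j}}\\&=\sum_t\frac{e_t(FF^*)}{\binom wt}\sum_{j=0}^{w-t}\eta^{2j}\binom{w-t}j\binom{t+j}j.\end{aligned}$$

The last inner sum lies between $1$ and $(1+\eta)^{2w}$. Therefore

$$\Psi_0\le\log E_Ve^{K_\eta}\le\Psi_0+2\eta w.\tag{A.2}$$

On either component of the orthogonal group, a function $f$ that is $\ell$-Lipschitz in Frobenius norm satisfies $Ee^{\lambda(f-Ef)}\le e^{C\lambda^2\ell^2/w}$ for all real $\lambda$ (Meckes (2019, Chapter 5)). The means of $K_\eta$ on the two components differ by at most $2/\eta$, because a reflection changes $V$ by a matrix of trace norm two. Thus, on the whole group,

$$E_Ve^{\lambda(K_\eta-E_VK_\eta)}\le e^{C\lambda^2/\eta^2}.$$

Taking $\lambda=1$ and using (A.2) gives $|E_VK_\eta-\Psi_0|\le2\eta w+C\eta^{-2}\le3\eta w$. Chernoff's bound now gives

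$$P\big(|K_\eta(I+X\Xi)-\Psi_0(X)|>4\eta w\big)\le2e^{-c\eta^4w^2}.\tag{A.3}$$

Apply (A.3), for both $\eta$ and $2\eta$, on a grid of mesh $\eta^2$ in the coordinates $\log|X_i|$ and $\arg X_i$. The grid has at most $e^{Cw\log H}$ points, while $\eta^4w^2\ge H^6w$. So all these estimates hold except with probability $e^{-cH^6w}$.

To pass between grid points, write $Y=I+X\Xi$. Then

$$dK_\eta=2\operatorname{Re}\operatorname{tr}\big[(Y-I)Y^*(YY^*+\eta^2I)^{-1}\,d\log X\big].$$

The matrix multiplying $d\log X$ has norm at most $1+1/(2\eta)$. Moving to the nearest grid point thus changes $K_\eta$ by at most $C\eta w$, and changes $\Psi_0$ by at most $C\eta^2w$. On (A.1), $Y(X)$ differs from $I+X\Xi$ by $XD_{TT}$, whose norm is at most $2\eta^2$. Consequently both $K_\eta(Y(X))$ and $K_{2\eta}(Y(X))$ are within $C\eta w$ of $\Psi_0(X)$ whenever $e^{-6H}\le|X_i|\le2$ for all $i$.

For $x\ge e^{-H}$, considering $x\ge\eta$ and $x<\eta$ separately gives

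$$\log(1+\eta^2/x^2)\le CH\log\frac{x^2+4\eta^2}{x^2+\eta^2}.$$

If $\|Y(X)^{-1}\|\le e^H$, summing over singular values yields $0\le K_\eta-K_0\le CH(K_{2\eta}-K_\eta)$. Hence

$$\big|\log|\det Y(X)|^2-\Psi_0(X)\big|\le CH\eta w.\tag{A.4}$$

*Step 2: $\Psi_0$ is close to $\Psi$.* Condition also on $B_{ST}$. Put $j=\lceil\eta w\rceil$ and $p=\lfloor j/4\rfloor$, and let $|Q|=t$. Diagonalizing $\Sigma$ and applying the Cauchy–Binet formula shows two things.

- The ratio $d_Q/b_t$ is a convex combination of variables each distributed as $\prod_{i=1}^t(\chi_i^2/i)$, with independent factors.
- If $t\ge j$, the average of $d_{Q'}/b_{t-j}$ over $Q'\subseteq Q$ of size $t-j$ is a convex combination of variables each distributed as $\prod_{i=j+1}^t(\chi_i^2/i)$.

The chi-square moment formulas give

$$E(\chi_i^2/i)^p\le e^{p^2/i},\qquad E(\chi_i^2/i)^{-p}\le e^{4p^2/i}\quad(i>j\text{ in the second}).$$

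Also $\sum_{i\le w}1/i\le H/5$. By Jensen's and Markov's inequalities, the ratio exceeds $e^{Hj}$ with probability at most $e^{-j^2}$. The same bound holds for the probability that the average is below $e^{-Hj}$. Except with probability $2^{w+1}e^{-j^2}\le e^{-H^6w}$, neither happens for any $Q$.

In that case $\Psi_0\le\Psi+Hj$. For the reverse inequality, assign to each $Q$ with $t\ge j$ a subset $Q'$ of size $t-j$ with $d_{Q'}\ge e^{-Hj}b_{t-j}$. Assign $Q'=\emptyset$ if $t<j$. The term of $Q$ in $e^\Psi$ is at most $(4e^{4H})^j$ times the term of $Q'$ in $e^{\Psi_0}$. Each $Q'$ is used at most $(w+1)^j$ times. Thus $\Psi\le\Psi_0+CHj$, and (A.4) gives (3.3).

*Step 3: All partitions.* Call $(S,T)$ *exceptional* if a grid estimate in Step 1 or an estimate in Step 2 fails. This event depends only on the block of $G$ indexed by $S\cup T$. Its conditional probability given $G_{SS}$ is at most $e^{-cH^6w}$. On (A.1), every nonexceptional pair is regular.

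Fix an ordered partition and a collection of its blocks, each of size at least $H^{26}$, with total size above $H^{-4}N$. By successive conditioning, all are exceptional with probability at most $e^{-cH^2N}$. There are at most $N^N2^NN$ choices of partition, collection and $H$. Since $H\ge10\log N$, a union bound proves (a).

For (b), take $S=\emptyset$, let $T$ contain all players, and put $X=I$ and $H=\lceil10\log N\rceil$. Then $Y(X)=M$ and $\Sigma=(g^2/N)I$, so

$$e^\Psi=\sum_{t=0}^N\ \prod_{l=0}^{t-1}g^2(1-l/N)\ \ge\ g^{\lfloor(1-1/g)N\rfloor}.$$

The error in (3.3) is $o(N)$, which proves (b). ∎

### Proof of Theorem 3.2

Assume (A.1) and the conclusions of Lemma 3.1, and suppose that $A$ violates (3.4). Put

$$\Gamma=\Gamma(A),\qquad L=\log\kappa(A),\qquad H=\lceil10\log(N\Gamma)\rceil.$$

For large $N$,

$$(1+L)H^{30}\le N,\tag{A.5}$$

so (3.1) holds. Multiplying $A$ by a positive scalar changes neither $\Gamma$ nor $L$. We may therefore assume that the numbers $r_i=\log|\alpha^i|$ lie in $[0,L]$.

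For $z=e^{r+\mathrm i\theta}$, define

$$X_i(z)=\frac{\alpha^i}{\alpha^i+z},\qquad W(z)=I-X(z)B=(z+A)^{-1}(z+AM),$$

and $u(r,\theta)=\log|\det W(z)|^2$. Let $\Theta=[\pi/6,\pi/3]$. We repeatedly use the inequality

$$|\alp^i+z|\ge\sin\theta\,\max(|\alpha^i|,|z|).$$

The eigenvalues of $AM$ have nonnegative real parts because $\Gamma<\infty$. Their moduli lie in $[N^{-4},Ce^L]$. Factoring the determinants shows that, uniformly for $\theta\in\Theta$,

$$u=\log|\det M|^2+o(1)\ \ (r\le-H),\qquad u=o(1)\ \ (r\ge L+H).\tag{A.6}$$

We will show that the total fall of $u$, averaged over $\Theta$, is $o(N)$.

*Step 1: Localization.* For each integer $k$ with $-1\le k\le L/H+4$, let

$$S_k=\{i:r_i\ge(k+2)H\},\qquad T_k=\{i:(k-4)H\le r_i<(k+2)H\},$$

$$w_k=|T_k|,\qquad I_k=[kH,(k+1)H],\qquad J_k=[(k-3)H,(k+1)H].$$

Call $k$ *good* if $w_k\ge H^{26}$ and $(S_k,T_k)$ is regular. Otherwise call it *bad*. Within each residue class modulo six, the nonempty $T_k$, in decreasing order of $k$, are blocks of an ordered partition in which $S_k$ is the union of the preceding blocks. Lemma 3.1(a) and (A.5) give

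$$\sum_kw_k\le6N,\qquad\sum_{k\text{ bad}}(w_k+1)\le CH^{-4}N.\tag{A.7}$$

Consider the enlarged region in which $r$ is within distance one of $J_k$ and $\pi/12\le\theta\le5\pi/12$. The resolvent

$$R=(z+AM)^{-1}=\int_0^\infty e^{-sz}e^{-sAM}\,ds$$

satisfies $\|zR\|\le4\Gamma$ there. Since $W^{-1}=zR+(I-zR)M^{-1}$,

$$\|W^{-1}\|\le9\Gamma N^4\le e^{H/2}.$$

Form $\tilde W$ from $W$ by replacing $X_i$ by one on $S_k$ and by zero outside $S_k\cup T_k$, and then replacing the block $M_{S_kS_k}$ by $\tilde M$. Then $\|\tilde W-W\|\le Ce^{-H}$, and so $\|W^{-1}(\tilde W-W)\|\le CN^{-5}$.

The matrix $Y(X)$ for $(S_k,T_k)$ is the Schur complement of $\tilde W$ on $T_k$. Its inverse is a block of $\tilde W^{-1}$. Therefore

$$\|Y(X)^{-1}\|\le e^H,\qquad\big|u-\log|\det\tilde M|^2-\log|\det Y(X)|^2\big|\le1.$$

For good $k$, write $\Psi_k(r,\theta)=\Psi(X(z))$. On $J_k\times\Theta$ we have $e^{-6H}\le|X_i|\le2$ for $i\in T_k$. By regularity, for some constant $c_k$,

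$$|u-c_k-\Psi_k|\le CH^{-4}w_k\quad\text{on }J_k\times\Theta.\tag{A.8}$$

For any $k$, $\det Y(X(z))$ is a rational function of $z$ with at most $w_k$ zeros and $w_k$ poles. None lies in the enlarged region. Each zero or pole $\zeta$ thus has $|z|/|z-\zeta|\le C$ on $J_k\times\Theta$. It follows that, on this rectangle,

$$|u(r,\theta)-u(r',\theta')|\le Cw_k(|r-r'|+|\theta-\theta'|)+2.\tag{A.9}$$

*Step 2: The consequence of stability.* If $\lambda=|\lambda|e^{\mathrm i\phi}\neq0$ and $|\theta-\phi|<\pi$, then

$$\int_{\mathbb R}\partial_\theta\log|z+\lambda|^2\,dr=-\int_0^\infty\frac{2\sin(\theta-\phi)\,dx}{1+2x\cos(\theta-\phi)+x^2}=-2(\theta-\phi).$$

The arguments of the eigenvalues of $AM$ lie in $[-\pi/2,\pi/2]$ and sum to zero. If $n_-$ of the coefficients are negative, we obtain

$$\int_{\mathbb R}\partial_\theta u\,dr=-2\pi n_-\qquad(\theta\in\Theta).$$

Put

$$q_i=\partial_\theta\log|X_i|^2=\frac{2\alpha^i|z|\sin\theta}{|\alpha^i+z|^2}.$$

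This has the sign of $\alpha^i$, and $|q_i|\ge\frac14e^{-|r-r_i|}$. For $\alpha^i<0$, $\int|q_i|\,dr=2(\pi-\theta)$. Hence the function

$$\rho=\partial_\theta u+\frac{\pi}{\pi-\theta}\sum_{\alpha^i<0}|q_i|$$

has integral zero in $r$. The bounds on the eigenvalues show that the integral of $|\rho|$ outside $[-H,L+H]$ is $o(1)$. Almost every point of that interval lies in exactly four of the $J_k$. Thus

$$\sum_k\int_{J_k\times\Theta}\rho=o(1).\tag{A.10}$$

For good $k$, choose $Q\subseteq T_k$ with probability proportional to its term in (3.2). Define

$$p_i(r,\theta)=P(i\in Q),\qquad m_k(\theta)=\int_{J_k}\sum_{i\in T_k}p_i\,e^{-|r-r_i|}\,dr.$$

Then $\partial_\theta\Psi_k=\sum_ip_iq_i$. Since $p_i\le1$ and $\pi/(\pi-\theta)\ge6/5$,

$$\partial_\theta\Psi_k+\frac{\pi}{\pi-\theta}\sum_{\alpha^i<0}|q_i|\ \ge\ \frac15\sum_{i\in T_k}p_i|q_i|.$$

Integrate in $\theta$, apply (A.8) at the two endpoints of $\Theta$, and integrate in $r$. This gives

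$$\int_{J_k\times\Theta}\rho\ \ge\ \frac1{20}\int_\Theta m_k-CH^{-3}w_k.$$

For bad $k$, (A.9) bounds the same integral below by $-CH(w_k+1)$. By (A.7) and (A.10),

$$\sum_{k\text{ good}}\int_\Theta m_k\le CH^{-3}N.\tag{A.11}$$

*Step 3: The fall within one interval.* Fix a good $k$ and $\theta\in\Theta$, and omit them from the notation where possible. We claim that, for $0<\delta<1$,

$$\Psi(kH)-\Psi((k+1)H)\le CH(\delta w+m/\delta+1).\tag{A.12}$$

Write $x_i=|X_i|^2\le4$ and $\nu=E|Q|$. We use three inequalities:

$$p_i\le e^{3H}x_i,\qquad p_i\ge\frac{x_i\nu}{4w},\qquad0\le\Psi\le1+4H\nu.\tag{A.13}$$

The first follows by deleting $i$ from $Q$. For the second, exchanging $i$ and $l$ gives

$$p_i\ge\min(1,x_i/x_l)\,p_l\ge x_ip_l/4,$$

and we average over $l$. For the third, the empty set gives $\Psi\ge0$. Moreover, $\Psi$ equals the entropy of $Q$ plus the expected logarithm of its term. The latter is at most $(3H+\log4)\nu$. The entropy is at most $1+\nu\log w$, because $\sum_Qw^{-|Q|}\le e$.

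With primes denoting derivatives in $r$, we have $\Psi'=\sum_ip_i(\log x_i)'$ and $(\log x_i)'=-2\operatorname{Re}(1-X_i)$. Therefore

$$|(\log x_i)'|\le4\min(1,e^{r-r_i}),\qquad(\log x_i)'\le4e^{-|r-r_i|}.$$

In particular, $\Psi$ rises by at most $4m$ over any subinterval of $J_k$.

Define the increasing function

$$n(r)=\sum_{i\in T_k}\int_{(k-3)H}^rx_i(s)\,e^{-|s-r_i|}\,ds,$$

and let $r\in I_k$. A player with $r_i\ge(k-2)H$ contributes at least $c\min(1,e^{r-r_i})$ to $n(r)$. To see this, integrate over the unit interval ending at $\min(r,r_i)$, on which $x_i\ge1/4$. Every other player in $T_k$ has $x_i\le4e^{-4H}$, and hence $p_i\le4e^{-H}$. Thus

$$|\Psi'(r)|\le Cn(r)+1\qquad(r\in I_k).$$

On the initial part of $I_k$ where $n\le\delta w$, the fall of $\Psi$ is at most $H(C\delta w+1)$.

If this part is not all of $I_k$, there is $r_*\in J_k$ with $n(r_*)=\delta w$. By (A.13), $\int_{J_k}\nu\,dn\le4wm$. So $\nu\le4m/\delta$ at some point no later than $r_*$. At that point $\Psi\le1+16Hm/\delta$, and at all later points of $J_k$,

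$$0\le\Psi\le1+16Hm/\delta+4m.$$

This bounds the remaining fall and proves (A.12).

*Step 4: Summation.* Sum $u(kH,\theta)-u((k+1)H,\theta)$ over $k$ and average over $\Theta$. Use (A.8) and (A.12) for good $k$, and (A.9) for bad $k$. By (A.6), (A.7) and (A.11),

$$\log|\det M|^2\le C\big(H\delta N+H^{-2}N/\delta+H^{-3}N+L+H\big).$$

Take $\delta=H^{-3/2}$. By (A.5), the right side is at most $CNH^{-1/2}=o(N)$. This contradicts Lemma 3.1(b). ∎

### Proof of Theorem 4.1

We use the Fisher–Fuller construction and keep track of its constants. On (A.1), Gaussian elimination gives $M=LU$, with $L$ unit lower triangular. Every Schur complement of a leading block has norm at most $CN^4$, and $U_{kk}^{-1}=(M_k^{-1})_{kk}$. Hence

$$N^{-4}\le|U_{kk}|\le CN^4,\qquad |U_{kl}|\le CN^4,\qquad |L_{kl}|\le CN^8.$$

Since $U^{-1}=M^{-1}L$, both $U$ and $U^{-1}$ have norm at most $N^{14}$.

Put $\epsilon=N^{-100}$, $\alpha^k=\epsilon^k/U_{kk}$, and $\Lambda=\operatorname{diag}(\epsilon,\dots,\epsilon^N)$. The bound on $\kappa$ is immediate. For $l>k$ we have $|\alpha^l/\alpha^k|\le CN^{-92}$. Therefore

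$$ALA^{-1}=I+E_1,\qquad UA=\Lambda(I+E_2),\qquad\|E_1\|,\|E_2\|\le N^{-80}.$$

With $P=(I+E_2)U$,

$$P(AM)P^{-1}=(I+E_2)(I+UE_1U^{-1})\Lambda=(I+E)\Lambda,$$

where $\|E\|=o(1)$ and $\|P\|\,\|P^{-1}\|\le N^{29}$.

Let $\mathcal R=\{\lambda:|\arg\lambda|\le\pi/4,\ \epsilon^N/2\le|\lambda|\le1\}$. Outside the interior of $\mathcal R$, we have $|\lambda-\epsilon^k|\ge c\max(|\lambda|,\epsilon^k)$. There the matrix

$$\lambda-(I+E)\Lambda=\big(I-E\Lambda(\lambda-\Lambda)^{-1}\big)(\lambda-\Lambda)$$

is invertible, with inverse of norm at most $C/|\lambda|$. Thus the spectrum of $AM$ lies in the interior of $\mathcal R$. For every polynomial $f$, Cauchy's formula gives

$$\|f(AM)\|\le N^{29}\cdot CN\log N\cdot\sup_{\mathcal R}|f|\le N^{31}\sup_{\mathcal R}|f|.$$

For $\lambda\in\mathcal R$ and $n\ge2$, we have $|1-\lambda/n|^2\le1-|\lambda|/(2n)$. Consequently

$$\|\Pi_{t,u}\|\le N^{31}\exp\Big(-\frac{\epsilon^N}8\sum_{n=u+1}^t\frac1n\Big),$$

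which gives the bounds on $\Gamma_1$ and $\tau$. ∎

### Proof of Theorem 4.2

(a) Bai and Yin (1986) show that $\limsup_N\|G^k\|\le(k+1)g^k$ almost surely, for each fixed $k$. Choose $k$ with $(k+1)g^k<1/2$. By (A.1), with high probability $\|B^k\|\le1/2$. Hence $\|B^j\|\le C\zeta^j$ for all $j$, where $\zeta=2^{-1/k}$. For $A=I$,

$$\Pi_{t,u}=\prod_{n=u+1}^t\big((1-1/n)I+B/n\big)$$

is a polynomial in $B$ with nonnegative coefficients. Thus $\|\Pi_{t,u}\|\le C\prod_{n=u+1}^t(1-(1-\zeta)/n)$, which proves both bounds.

(b) The upper bound is Theorem 4.1. For the lower bound, suppose that $\Gamma_1(A)\le\gamma_N$. If some $\alpha^i=0$, then row $i$ of $\Pi_{t,1}$ never changes, and $\tau(A)=\infty$.

Otherwise, the diagonal entries of $\Pi_{2,1}$ are $1-\alpha^i/2$, so $\max_i|\alpha^i|\le4\gamma_N$. The slowest player $i$ therefore has $|\alpha^i|\le4\gamma_N/\kappa(A)$. At date $t$, row $i$ of $\Pi_{t,1}$ changes in norm by at most $|\alpha^i|\,\|M\|\gamma_N/t$. Hence

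$$\|\Pi_{t,1}\|\ge1-C\gamma_N^2(\log t)/\kappa(A),$$

and $\log\tau(A)\ge c\,\kappa(A)/\gamma_N^2$. Theorem 3.2 now gives

$$\log\log\tau(A)\ge\frac N{(\log(N\gamma_N))^{31}}-2\log\gamma_N-C.$$

Since $\log\gamma_N=N^{o(1)}$, the result follows. ∎

## References

Ahmadian, Y., F. Fumarola, and K. D. Miller (2015), "Properties of Networks with Partially Structured and Partially Random Connectivity", *Physical Review E*, 91, 012820.

Bai, Z. D., and Y. Q. Yin (1986), "Limiting Behavior of the Norm of Products of Random Matrices and Two Problems of Geman-Hwang", *Probability Theory and Related Fields*, 73, 555–569.

Ballantine, C. S. (1970), "Stabilization by a Diagonal Matrix", *Proceedings of the American Mathematical Society*, 25, 728–734.

Bode, H. W. (1945), *Network Analysis and Feedback Amplifier Design* (New York: Van Nostrand).

Fisher, M. E., and A. T. Fuller (1958), "On the Stabilization of Matrices and the Convergence of Linear Iterative Processes", *Proceedings of the Cambridge Philosophical Society*, 54, 417–425.

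Friedland, S. (1975), "On Inverse Multiplicative Eigenvalue Problems for Matrices", *Linear Algebra and its Applications*, 12, 127–137.

Fyodorov, Y. V., and B. A. Khoruzhenko (2007), "On Absolute Moments of Characteristic Polynomials of a Certain Class of Complex Random Matrices", *Communications in Mathematical Physics*, 273, 561–599.

Gibbs, T., J. Grilli, T. Rogers, and S. Allesina (2018), "Effect of Population Abundances on the Stability of Large Random Ecosystems", *Physical Review E*, 98, 022410.

Girko, V. L. (1984), "Circular Law", *Theory of Probability and its Applications*, 29, 694–706.

Jordan, J. S. (1990), "Convergence to Rational Expectations in a Stationary Linear Game", Discussion Paper No. 258, Center for Economic Research, University of Minnesota.

May, R. M. (1972), "Will a Large Complex System Be Stable?", *Nature*, 238, 413–414.

Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups* (Cambridge: Cambridge University Press).

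Stone, L. (2018), "The Feasibility and Stability of Large Complex Biological Networks: A Random Matrix Approach", *Scientific Reports*, 8, 8246.
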